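# Making All Local Optima Near-Optimal for Smooth Critics via a Two-Sample Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Expressive policies are often trained by moving their sampled actions along the gradient of a critic, and a multimodal critic can trap them. Sample-based regularization adds a repulsion between pairs of actions and needs no densities. We ask whether such a regularizer can remove the traps. On a torus of actions of dimension $n\ge2$, we show that periodic generalized energy distances cannot, but an explicit weighted energy distance can. Given a smoothness bound $L$ and an accuracy $\varepsilon$, one regularizer makes every local maximizer $\varepsilon$-optimal for every $L$-smooth critic with values in $[0,1]$. This holds for unrestricted policies and, for fixed $n$, for Dirac mixtures with polynomially many atoms. We also show that exponential dependence on $n$ is necessary. For finite-state MDPs that are smooth in the action, we deduce that a noisy policy gradient method with an exact critic is near-optimal on average from any initialization, in time polynomial for fixed $n$.

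## 1 Introduction

In continuous control, reinforcement learning (RL) algorithms usually improve a policy by differentiating a critic through the sampled actions [2, 3]. This update is local. If the actions gather on a suboptimal mode of the critic, even an arbitrarily expressive policy may stay there.

Entropy regularization addresses this difficulty in principle. It adds diffusion to the update, and recent work proves that the resulting dynamics converge globally [4, 5]. However, evaluating entropy requires densities, and the convergence can be very slow. A bias of $\varepsilon$ generally requires a temperature of order $\varepsilon$, at which crossing between modes can take time $e^{\Omega(1/\varepsilon)}$, even in one dimension [6].

Zhou et al. [1] introduced sample-based regularization (SBR), which can be estimated without bias from two actions. They instantiated it with generalized energy distances and studied the globally optimal policies. Their analysis leaves open the question that matters for training: *can an interaction between pairs of actions keep gradient ascent out of bad local optima?* There is reason to doubt it. Weak repulsion cannot push actions across a valley of the critic, and strong repulsion prevents them from concentrating on the best mode.

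We answer the question affirmatively with a **w**eighted **e**nergy **d**istance (WED). Our results concern smooth critics on a torus of dimension $n\ge 2$.

1. Every periodic generalized energy distance, at every strength, leaves a local maximizer with a constant gap for some smooth critic (Theorem 1).
2. With WED, all local maximizers are $\varepsilon$-optimal for all critics of a given smoothness. More strongly, the gap of any policy is controlled by its local first- and second-order information (Theorem 2).
3. For Dirac mixtures, such a guarantee needs $(nL/(300\varepsilon))^{n/2}$ atoms under any continuous regularizer. With a suitable parameterization, $(nL/\varepsilon)^{O(n)}$ atoms suffice (Theorem 3).
4. In MDPs that are smooth in the action, with exact critics, policy iteration needs only local maximization (Theorem 4). For finitely many states and fixed $n$, a single-loop gradient method is near-optimal on average after polynomially many steps (Theorem 5).

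The proofs are in Appendices A and B.

## 2 Preliminaries

**Notation:** The action space is $\mathcal A=\mathbb R^n/\mathbb Z^n$ with $n\ge2$. It has uniform measure $u$, and $\mathcal P$ is its set of Borel probability measures. Our positive results apply to a box after squashing each coordinate by $x\mapsto\cos2\pi x$, with the regularizer evaluated before squashing. They apply to scalar actions after adding a dummy coordinate.

We write $[a]_i$ for a coordinate and $\Delta$ for the Laplacian. The function $G_\sigma$ is the periodized density of $\mathcal N(0,\sigma^2I)$. For $L\ge1$, let $\mathcal Q_L$ consist of the $C^2$ functions $Q:\mathcal A\to[0,1]$ with $\|\nabla Q\|\le L$ and $\|\nabla^2Q\|_{\rm op}\le L$. Given a critic $Q$, the gap of $q\in\mathcal P$ is
$$\operatorname{gap}(q)\triangleq\max Q-\mathbb E_q[Q].$$

**Sample-based regularization:** Following [1], a sample-based regularizer and its actor objective are
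$$\mathcal F(q)\triangleq\mathbb E_{a\sim q}[f(a)]+\mathbb E_{a,a'\sim q}[g(a,a')],\qquad J(q)\triangleq\mathbb E_q[Q]+\mathcal F(q),\tag{1}$$
where $f,g$ are continuous, $g$ is symmetric, and $a,a'$ are independent. The first variation of $J$ is
$$W_q(a)\triangleq Q(a)+f(a)+2\mathbb E_{a'\sim q}[g(a,a')].$$
A reparameterized gradient step moves an action $a$ in the direction $\nabla W_q(a)$.

**Local maximizers:** We call $q$ a *local maximizer in $\mathcal P$* if no sufficiently small displacement of its actions increases $J$. That is, for some $t>0$, we have $J(q')\le J(q)$ whenever $q$ and $q'$ can be coupled at distance at most $t$ almost surely [7].

A *Dirac mixture* with $M$ atoms is $q_\theta=\frac1M\sum_i\delta_{a^i}$, where $\theta=(a^1,\dots,a^M)\in\mathcal A^M$. For these policies, local maximizers refer to the function $\theta\mapsto J(q_\theta)$.

## 3 From Energy Distance to Weighted Energy Distance

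Section 3.1 shows that generalized energy distances leave traps. Section 3.2 defines WED, Section 3.3 states its guarantees, and Section 3.4 explains the mechanism.

### 3.1 Limitations of Generalized Energy Distance

Up to constants, the kernels of the generalized energy distances (GED) in [1, Table 1] are positive mixtures of Gaussians. Their periodic versions give the regularizers
$$\mathcal F(q)=-\mathbb E_{a,a'\sim q}[\psi(a-a')],\qquad \psi=\int_0^\infty(G_\sigma-1)\,\mu(d\sigma),\tag{2}$$
where $\mu$ is a nonnegative measure with $\psi(0)<\infty$. The regularization strength is absorbed into $\mu$.

**Theorem 1.** *For every regularizer of the form (2), there is a critic $Q\in\mathcal Q_{70}$ for which $J$ has a local maximizer in $\mathcal P$ with gap at least $1/5000$.*

The objective in Theorem 1 is concave in $q$. Concavity does not exclude these traps, because it concerns reweighting actions, whereas the update can only displace them.

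### 3.2 Weighted Energy Distance (WED)

Given $L\ge1$ and $0<\varepsilon\le1/2$, set
$$\delta=\frac{\varepsilon}{1000},\qquad k=\Big\lceil\frac{2\sqrt nL}{\delta}\Big\rceil,\qquad\beta=\frac{17}{\delta},\qquad\omega_0=\frac{\delta}{100\beta k^n},$$
and define the weight
$$\omega(a)\triangleq\omega_0+\sin^2(\pi k[a]_1)+\sin^2(\pi k[a]_2).$$
For a bandwidth $\sigma$, let $K=G_\sigma*G_\sigma$. WED is the regularizer (1) with
$$f(a)=16\,\omega(a),\qquad g(a,a')=-\frac\beta2\,\omega(a)\,\omega(a')\,K(a-a').\tag{3}$$
With $\|\nu\|_K^2=\iint K(a-a')\,d\nu\,d\nu$, this reads
$$\mathcal F(q)=-\frac\beta2\Big\|\omega q-\frac{16}{\beta}u\Big\|_K^2+\frac{128}{\beta}.$$
A constant weight would give a Gaussian GED, up to an additive constant. The only change is therefore a fixed weight on each sampled action.

### 3.3 Theoretical Results

Our main theorem describes the whole optimization landscape.

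**Theorem 2.** *There are positive constants $c_1,c_2,c_3$, depending only on $n$, such that the following holds. Put*
$$H=(L/\varepsilon)^{c_1},\qquad\sigma=(L/\varepsilon)^{-c_2},\qquad M_0=(L/\varepsilon)^{c_3},$$
*and use the regularizer (3). Let $Q\in\mathcal Q_L$ be arbitrary.*

*(a) Suppose that $q$ is a local maximizer in $\mathcal P$, or a Dirac mixture with $M\ge M_0$ atoms at which $\nabla_\theta J=0$ and $\nabla_\theta^2J\preceq0$. Then $\operatorname{gap}(q)\le\varepsilon$ and $|\mathcal F(q)|\le\varepsilon$.*

*(b) Every $q\in\mathcal P$ satisfies*
$$\operatorname{gap}(q)\le\varepsilon+\frac1H\Big(\sigma^{-3}\,\mathbb E_q\|\nabla W_q\|^2+\mathbb E_q[\Delta W_q]\Big).\tag{4}$$

The two expectations in (4) are the rates at which $J$ increases under a gradient step and under a small diffusion. One of these moves thus improves any policy whose gap exceeds $\varepsilon$. The policy need not have a density or any mass near an optimal action.

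Next, we determine how expressive the policy must be.

**Theorem 3.** *Let $L\ge 1$ and $0<\varepsilon<1/100$.*

*(a) Let the $M$ atoms of $q_\theta$ depend continuously on $\theta$ in a compact metric space, and let $R(\theta)$ be continuous. Suppose that, for every $Q\in\mathcal Q_L$, all local maximizers of $\mathbb E_{q_\theta}[Q]+R(\theta)$ have gap at most $\varepsilon$. Then*
$$M\ge\Big(\frac{nL}{300\,\varepsilon}\Big)^{n/2}.$$

*(b) There is an absolute constant $C$ such that, whenever $M\ge(nL/\varepsilon)^{Cn}$, the property in (a) holds for a regularizer of the form (1), with atoms ranging over a fixed two-dimensional subtorus.*

### 3.4 Discussion on the Regularizer

**Connecting the modes** The reward $f$ keeps a little probability on a connected network of channels, where $\omega$ is large. The repulsion there is strong, so the channels hold only $O(\varepsilon)$ mass. Between the channels lie pockets where $\omega$ is nearly zero, and any pocket can hold almost all the mass at little cost.

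**Equalizing the level** The policy behaves like a fluid in communicating vessels. We prove that every local maximizer is weakly close to a density
$$\rho=\frac{(Q+16\omega-\lambda)_+}{\beta\omega^2}\tag{5}$$
with a single level $\lambda$. Mass drains from bad pockets and reaches the best ones through the channels. Under weak GED regularization, separate modes can instead keep separate levels.

**Using two coordinates** The pockets surround sets of codimension two, so empty pockets do not disconnect the channels. This is where the construction needs $n\ge2$.

## 4 Algorithm

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with rewards in $[0,1]$. Let $V^\pi,Q^\pi,V^*$ be its unregularized value functions. Throughout this section, $\mathcal F$, $\sigma$ and $M_0$ are those of Theorem 2.

**Assumption 1.** *For every state $s$ and every measurable $v:\mathcal S\to[0,1]$, the functions $r(s,\cdot)$ and $a\mapsto\int v\,dP(\cdot|s,a)$ belong to $\mathcal Q_L$.*

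We first consider the regularized policy iteration of [1], with its global maximization replaced by a local one. Let $V_\alpha^\pi$ be the value of $\pi$ when each step earns the additional reward $\alpha\mathcal F(\pi(\cdot|s))$, and let $Q_\alpha^\pi=r+\gamma PV_\alpha^\pi$.

**Theorem 4.** *Under Assumption 1, let $\varepsilon\le(1-\gamma)/4$, $\alpha=2/(1-\gamma)$ and $Q_0=r$. Let $\pi_t$ be any measurable policy such that each $\pi_t(\cdot|s)$ locally maximizes $\mathbb E_q[Q_t(s,\cdot)]+\alpha\mathcal F(q)$, in $\mathcal P$ or among Dirac mixtures with $M\ge M_0$ atoms. Set $Q_{t+1}=Q_\alpha^{\pi_t}$. Then*
$$\|V^*-V^{\pi_t}\|_\infty\le\frac{\gamma^t}{1-\gamma}+\frac{4\varepsilon}{(1-\gamma)^4}.$$

Theorem 4 allows continuous states. When $S=|\mathcal S|$ is finite, no inner optimization is needed. We give each state its own atoms $a^{s,1},\dots,a^{s,M}$ and collect them in $\theta$. Let $d^\pi$ be the normalized discounted state occupancy from the uniform initial distribution.

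---
**Algorithm 1** Policy gradient with WED

**Input:** arbitrary atoms $\theta$, step size $\eta$

1. **for** $t=0,1,\dots,T-1$ **do**
2. &emsp; Let $\pi_t$ be the policy with atoms $\theta$.
3. &emsp; Draw $s\sim d^{\pi_t}$ and a uniform index $i$.
4. &emsp; Let $\hat g$ equal $(1-\gamma)\nabla_aQ^{\pi_t}(s,a^{s,i})$ in block $(s,i)$, and zero elsewhere.
5. &emsp; For each state $s'$, draw independent uniform indices $j,l$ and add $\nabla_\theta\big[f(a^{s',j})+g(a^{s',j},a^{s',l})\big]$ to $\hat g$.
6. &emsp; $\theta\leftarrow\theta+\eta M\hat g+\sqrt{2\eta\sigma^3}\,\zeta$, where $\zeta\sim\mathcal N(0,I)$.
7. **end for**
---

**Theorem 5.** *Suppose that Assumption 1 holds, $\mathcal S$ is finite, $\varepsilon\le\min\{1/2,1-\gamma\}$ and $M\ge M_0$. There is a constant $c_4$, depending only on $n$, such that for $\eta\le(MSL/\varepsilon)^{-c_4}$, $T\ge\eta^{-3/2}$ and any initialization,*
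$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|V^*-V^{\pi_t}\|_\infty\le\frac{3S^2\varepsilon}{(1-\gamma)^3}.$$

For fixed $n$, accuracy $\varepsilon'$ therefore takes a number of atoms and steps that is polynomial in $S$, $L$, $1/(1-\gamma)$ and $1/\varepsilon'$. All atoms may start at the same suboptimal action.

## 5 Related Work

We discuss earlier work on regularized policy optimization and on interacting particles.

**Regularization in RL** Zhou et al. [1] introduced the form (1). They gave conditions under which GED-optimal policies are not deterministic, bounded the bias, and analyzed policy iteration with global maximization. Tessler et al. [8] studied the local traps of parametric continuous policies, and Ahmed et al. [9] observed that entropy can smooth the landscape. For finite action sets, Agarwal et al. [10] proved polynomial convergence with a log barrier. Theorem 5 follows their pattern of regularizing each state, with (4) replacing their first-order argument. Zhu et al. [4] and Šiška and Zhang [5] proved global convergence of entropy-regularized Wasserstein policy gradient through log-Sobolev inequalities. The analysis in [4] covers general state spaces, but its uniform log-Sobolev constant is exponentially small in the inverse temperature.

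**Interacting Particles** The closest idea in global optimization is due to Bolte et al. [11]. They replace entropy by power-type functionals of the density that keep equilibria positive everywhere, and prove a functional inequality with polynomial constants on the circle. Those functionals are infinite on Dirac mixtures. Other global guarantees let particles change their weights [12], or create and delete particles [13]. WED uses a smooth pair interaction and atoms of fixed mass.

Narrow pair repulsion is known to approximate the porous medium equation [14, 15], including weighted versions [16]. We borrow two tools from this literature: an $H^1$ bound on the mollified measure and a commutator estimate. There, the $H^1$ bound comes from entropy dissipation along a flow. Here it comes from a Laplacian condition of the kind used for local minimizers in [7]. To our knowledge, the channel construction and the landscape inequality (4) are new.

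## 6 Conclusion

A fixed weight in a Gaussian energy distance makes all local optima near-optimal for critics of a known smoothness. Two sampled actions thus suffice for a global guarantee that the unweighted distances cannot give.

The result concerns the landscape and does not yield a practical algorithm. Our exponents are large, the critics are exact, and for a single state the cost is no better than grid search. Learned critics and networks shared across states remain open.

# Supplementary Material

## A Proof for Section 3

### A.1 Proof for Theorem 1

*Proof.* We use two critics that depend only on $x=[a]_1$:
$$Q_1=\tfrac1{20}\cos2\pi x,\qquad Q_2=\cos4\pi x-\tfrac14\cos2\pi x.$$
Both functions $\frac12+\frac25Q_i$ belong to $\mathcal Q_{70}$, and the family (2) is closed under positive scaling. It therefore suffices to find a local maximizer with gap at least $1/2000$ for $Q_1$ or $Q_2$.

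Write $D(q)=-\mathcal F(q)=\sum_j\hat\psi(j)|\hat q(j)|^2$, where $\hat\psi\ge0$ and $\hat\psi(0)=0$. Replacing $q$ by the product of its first marginal and a uniform measure only removes terms from this sum. Hence a local maximizer of the one-dimensional problem, multiplied by a uniform measure, is a local maximizer in $\mathcal P$. We work on the circle from now on.

With $y=e^{-2\pi^2\sigma^2}$, positivity and the Fourier series of $G_\sigma$ give
$$G_\sigma-1\ge-\min\{1,\,2y/(1-y)\}\ge-3y.$$
Thus $\psi_+=\psi+3\hat\psi(1)$ is nonnegative. Let $I(q)=D(q)+3\hat\psi(1)$ be its energy.

Let $q_1$ be a global maximizer for $Q_1$. If $\mathbb E_{q_1}[\cos2\pi x]\le0.99$, we are done, so assume otherwise. Along $u+t(q_1-u)$, $t\in[0,1]$, the objective equals $t\,\mathbb E_{q_1}[Q_1]-t^2D(q_1)$. Optimality at $t=1$ gives $D(q_1)\le1/40$. Also $D(q_1)\ge2(0.99)^2\hat\psi(1)\ge\hat\psi(1)$, so $I(q_1)\le1/10$.

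By Markov's inequality, $q_1$ gives mass at least $1/2$ to $\{\cos2\pi x\ge0.98\}$. This set lies in $[-1/4,1/4]$, and $Q_2\ge1/2$ on it. Since $\psi_+\ge0$, conditioning $q_1$ on this set gives a measure with $I\le4/10$.

Let $q_2$ maximize $\mathbb E_q[Q_2]-I(q)$ among probability measures on $[-1/4,1/4]$. Its value is at least $1/10$. By first-order optimality, $Q_2-2\psi_+*q_2$ is constant on the support of $q_2$. Since $Q_2\le1$ on the interval, this constant is
$$2\big(\mathbb E_{q_2}[Q_2]-I(q_2)\big)-\mathbb E_{q_2}[Q_2]\ge-\tfrac45.$$
Hence $Q_2\ge-4/5$ on the support. As $Q_2(\pm1/4)=-1$, the support stays away from the endpoints, so $q_2$ is a local maximizer on the circle. Its gap is at least $Q_2(1/2)-1=1/4$. □

### A.2 Proof for Theorem 2

We show that an approximate local maximizer

1. has a mollification that is bounded in $H^1$;
2. satisfies an approximate balance equation at every point;
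3. is close to the density (5), which is near-optimal.

We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le(L/\varepsilon)^CY$, where $C$ depends only on $n$. In particular, $C$ does not depend on $\sigma$, $Q$ or $q$. Since $L/\varepsilon\ge2$, this notation absorbs constants depending on $n$. The exponent $c_2$ is chosen after all these constants, and it makes any positive power of $\sigma$ as small as we need.

Integrals without a specified measure, and the norms $\|\cdot\|_1,\|\cdot\|_2$, refer to $u$. Put $\|\xi\|_*=\|\xi\|_\infty+\operatorname{Lip}(\xi)$ and $G=G_\sigma$. For $q\in\mathcal P$, define
$$\Phi=Q+16\omega,\quad\nu=\omega q,\quad m=G*\nu,\quad U=G*m,\quad b=\frac{\nabla\Phi}{\beta\omega},\quad c=\frac{\nabla\omega}{\omega}.$$
Then $W_q=\Phi-\beta\omega U$. The numbers $\beta$, $1/\omega_0$, $\|b\|_*$, $\|c\|_*$ and the $C^2$ norms of $\Phi$ and $\omega$ are all $O(1)$.

**Lemma 1.** *There is $0<B_0\lesssim1$ such that every $q\in\mathcal P$ satisfies*
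$$\|m\|_2^2+\|\nabla m\|_2^2\le\mathbb E_q[\Delta W_q]+B_0.$$

*Proof.* Since $G$ is even,
$$\int U\,d\nu=\|m\|_2^2,\qquad-\int\Delta U\,d\nu=\|\nabla m\|_2^2,\qquad\int\|\nabla U\|\,d\nu\le\|m\|_2\|\nabla m\|_2.$$
The product rule gives
$$\mathbb E_q[\Delta W_q]=\mathbb E_q[\Delta\Phi]+\beta\|\nabla m\|_2^2-2\beta\int c\cdot\nabla U\,d\nu-\beta\int\frac{\Delta\omega}{\omega}U\,d\nu.$$
By Young's inequality and $\beta\ge3$, this is at least $2\|\nabla m\|_2^2-B(1+\|m\|_2^2)$ for some $0<B\lesssim1$.

The Fourier coefficients of $m$ are bounded by $\nu(\mathcal A)\le3$. Parseval's identity therefore gives, for each integer $N\ge1$,
$$\|m\|_2^2\le9(2N+1)^n+N^{-2}\|\nabla m\|_2^2.$$
Taking $N=\lceil\sqrt{B+1}\rceil$ yields $(B+1)\|m\|_2^2\le\|\nabla m\|_2^2+O(1)$, and the claim follows. □

Fix $c_1$ so that $H\ge\max\{2B_0/\varepsilon,\ 34nL^2/\varepsilon^2\}$. Call $q$ *stable* if
$$\mathbb E_q\|\nabla W_q\|\le\sigma\qquad\text{and}\qquad\mathbb E_q[\Delta W_q]\le H.$$
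In Lemmas 2–5, $q$ is stable. Lemma 1 then gives $\|m\|_2+\|\nabla m\|_2\lesssim1$.

**Lemma 2.** *For every Lipschitz function $\xi$, each of the differences*
$$\int\xi\,d\nu-\int\xi m,\qquad\int\xi U\,d\nu-\int\xi m^2,\qquad\int\xi\nabla U\,d\nu-\int\xi m\nabla m$$
*is $O(\sigma\|\xi\|_*)$.*

*Proof.* The inequality $xe^{-x^2/4}\le1$, applied to each term of the periodization, gives $\operatorname{dist}(v,0)\,G(v)\le2^{n/2}\sigma K(v)$. Hence, pointwise,
$$|G*(\xi\nu)-\xi m|\le2^{n/2}\sigma\operatorname{Lip}(\xi)\,U.$$
Since $\|U\|_2\le\|m\|_2$, the function $G*(\xi\nu)-\xi m$ has $L^2$ norm $O(\sigma\|\xi\|_*)$. The three differences are its integrals against $1$, $m$ and $\nabla m$. □

**Lemma 3.** *Let $p=1/(4(n+1)(2n+1))$. There is a smooth function $h>0$ with*
$$h\lesssim1,\qquad\|h\|_2=\|m\|_2,\qquad\|h-m\|_1\lesssim\sigma^p,$$
*such that $z=\beta\omega h$ satisfies $z\,\|\nabla(\Phi-z)\|\lesssim\sigma^p$ everywhere.*

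*Proof.* We have $\nabla W_q=\beta\omega(b-Uc-\nabla U)$, so
$$\int\xi\,(b-Uc-\nabla U)\,d\nu=\frac1\beta\int\xi\,\nabla W_q\,dq=O(\sigma\|\xi\|_*).$$
Applying Lemma 2 to $\xi$ and to the components of $\xi b$ and $\xi c$ gives
$$\int\xi\,(mb-m^2c-m\nabla m)=O(\sigma\|\xi\|_*).$$

For $0<r\le1$, choose a smooth probability density $\chi_r$ supported within distance $r$ of zero, with $\chi_r\lesssim r^{-n}$ and $\|\chi_r\|_*\lesssim r^{-n-1}$. Put $Y_r=\chi_r*m^2$. Taking $\xi=\chi_r(x-\cdot)$ gives the pointwise equation
$$\tfrac12\nabla Y_r=\chi_r*(mb)-\chi_r*(m^2c)+O(\sigma r^{-n-1}).\tag{6}$$
We use it at two scales.

*First scale.* Let $r_1=\sigma^{1/(n+1)}$ and $Y=Y_{r_1}$. By Jensen's inequality, $\chi_{r_1}*m\le\sqrt Y$, so (6) gives $\|\nabla Y\|\lesssim1+Y$. Thus $\log(1+Y)$ is $B$-Lipschitz for some $2\le B\lesssim1$. It follows that $1+Y\ge e^{-1}\max(1+Y)$ on a ball of radius $1/B$. Since $\int Y=\|m\|_2^2\lesssim1$, we conclude that
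$$Y\lesssim1,\qquad\|\nabla Y\|\lesssim1.$$
Moreover,
$$\|m^2-Y\|_1\le r_1\|\nabla(m^2)\|_1\lesssim r_1,\qquad\|m-\sqrt Y\|_1\lesssim\sqrt{r_1},$$
where the second bound uses $|m-\sqrt Y|^2\le|m^2-Y|$.

*Second scale.* Let $r=r_1^{1/(2n+1)}$. Then $r^{-n}\sqrt{r_1}=\sqrt r$ and $\sigma r^{-n-1}\le\sqrt r$. The two $L^1$ bounds let us replace $m$ by $\sqrt Y$ inside the convolutions with $\chi_r$, at a uniform cost $O(\sqrt r)$. Since $Y$ is Lipschitz and $\sqrt Y$ is $\frac12$-Hölder, both with constants $O(1)$, we obtain
$$\chi_r*(mb)=\sqrt Y\,b+O(\sqrt r),\qquad\chi_r*(m^2c)=Yc+O(\sqrt r),\qquad Y_r=Y+O(\sqrt r).$$

Set $h=\sqrt{Y_r}$, which is positive and smooth because $m>0$. Then $\int h^2=\int m^2$ and $h=\sqrt Y+O(r^{1/4})$, where $r^{1/4}=\sigma^p$. This proves the three assertions about $h$. Equation (6) becomes
$$h\nabla h=hb-h^2c+O(\sigma^p).$$
The last claim follows from $z\nabla(\Phi-z)=(\beta\omega)^2(hb-h^2c-h\nabla h)$. □

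Lemma 2 applied to $\xi/\omega$, together with Lemma 3, gives
$$\mathbb E_q[\xi]=\int\xi\,\frac{z}{\beta\omega^2}+O(\sigma^p\|\xi\|_*).\tag{7}$$

**Lemma 4.** *If $c_2$ is large enough, there is $\lambda\in\mathbb R$ with $\|z-(\Phi-\lambda)_+\|_\infty\lesssim\sigma^{p/2}$.*

*Proof.* Define the channel set
$$\Omega=\{\sin^2(\pi k[a]_1)\ge\tfrac14\}\cup\{\sin^2(\pi k[a]_2)\ge\tfrac14\}.$$
We have $\Phi\ge4$ on $\Omega$. We need two geometric facts.

(i) *Any two points of $\Omega$ are joined in $\Omega$ by a path of length at most $n$.* Starting in the first set of the union, move the second coordinate to $1/(2k)$, and then move the other coordinates to $1/(2k)$ one at a time. This path has length at most $n/2$. The second set is symmetric and leads to the same endpoint.

(ii) *Every $x\notin\Omega$ is joined to $\Omega$ by a segment of length at most $1$ along which $\Phi$ is nondecreasing.* Outside $\Omega$, we have $\partial_1^2\Phi\ge16\pi^2k^2-L>0$. Thus $\Phi$ is convex along the first axis until that line meets $\Omega$, and one of the two directions works.

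Let $\ell=\Phi-z$. Choose $0<\kappa\lesssim\sigma^p$ with $z\|\nabla\ell\|\le\kappa$, and set $t=\sqrt{(n+2)\kappa}$. We take $c_2$ large enough that $t\le1/2$. The following propagation rule holds.

(P) *If a path from $x$ has length at most $n+1$ and $\Phi\ge\ell(x)+2t$ along it, then $|\ell-\ell(x)|<t$ along it.*

Indeed, as long as $|\ell-\ell(x)|\le t$, we have $z=\Phi-\ell\ge t$ and hence $\|\nabla\ell\|\le\kappa/t$. The accumulated change is at most $(n+1)\kappa/t<t$, so it never reaches $t$.

*Step 1: some $x_0$ has $z(x_0)\ge2t$ and $\ell(x_0)\le3$.* Otherwise, every point has $z<2t$ or $z<\Phi-3\le16\omega-2$. In the second case, $\omega>1/8$ and $z/(\beta\omega^2)<128/\beta$. For large $c_2$, this gives
$$\int\frac z{\beta\omega^2}\le\frac{2t}{\beta\omega_0^2}+\frac{128}{\beta}<\frac12,$$
contradicting (7) with $\xi=1$. Put $\lambda=\ell(x_0)$.

*Step 2: the channels.* By (i) and (ii), any point of $\Omega$ is reached from $x_0$ by a path of length at most $n+1$ on which
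$$\Phi\ge\min\{\Phi(x_0),4\}\ge\lambda+2t.$$
By (P), $|\ell-\lambda|<t$ on $\Omega$. Hence $|z-(\Phi-\lambda)_+|<t$ there.

*Step 3: the pockets.* Let $x\notin\Omega$, and let $y\in\Omega$ be the endpoint of the segment in (ii).

If $z(x)\ge2t$, then (P) applies from $x$ to $y$ and gives $|\ell(x)-\lambda|<2t$. As $z>0$, it follows that $|z-(\Phi-\lambda)_+|<2t$ at $x$.

If $z(x)<2t$, then $\Phi(x)-\lambda<4t$. Otherwise $\Phi\ge\lambda+4t\ge\ell(y)+2t$ on the segment, and (P) from $y$ gives $\ell(x)<\lambda+2t$, which forces $z(x)>2t$. So both $z(x)$ and $(\Phi(x)-\lambda)_+$ lie in $[0,4t]$.

In all cases the error is at most $4t\lesssim\sigma^{p/2}$. □

**Lemma 5.** *If $c_2$ is large enough, then $\operatorname{gap}(q)\le\varepsilon/2$ and $|\mathcal F(q)|\le\varepsilon$.*

*Proof.* Let $\rho$ be given by (5). Equation (7), Lemma 4 and the identity $\beta\|m\|_2^2=\int z^2/(\beta\omega^2)$ show that, for large $c_2$,
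$$\Big|\mathbb E_q[\xi]-\int\xi\rho\Big|\le\delta\quad\text{for }\xi\in\{1,\ \omega,\ \max Q-Q\},\qquad\Big|\beta\|m\|_2^2-\int(\Phi-\lambda)\rho\Big|\le\delta.\tag{8}$$
In particular, $\int\rho\le2$.

We claim that $\lambda\ge\max Q-\delta$. Take a maximizer of $Q$ and round its first two coordinates to the nearest multiples of $1/k$. Around this point, take the box with half-width $\sqrt{\omega_0}/(\pi k)$ in those two coordinates and $1/(2k)$ in the others. Its volume is $4\omega_0/(\pi^2k^n)$. On the box,
$$\omega\le3\omega_0,\qquad Q\ge\max Q-L\sqrt n/k\ge\max Q-\delta/2.$$
If the claim failed, we would get the contradiction
$$\int\rho\ge\frac{\delta/2}{9\beta\omega_0^2}\cdot\frac{4\omega_0}{\pi^2k^n}=\frac{200}{9\pi^2}>2.$$

The claim implies
$$(\Phi-\lambda)+(\max Q-Q)\le16\omega+\delta.\tag{9}$$
On $\{\omega>\delta\}$, this gives $\omega\rho\le17/\beta=\delta$. The complement contributes at most $2\delta$ to $\int\omega\rho$. Hence
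$$\int\omega\rho\le3\delta,\qquad\int(16\omega+\delta)\rho\le50\delta.$$
Both terms on the left of (9) are nonnegative where $\rho>0$. By (8),
$$\operatorname{gap}(q)\le51\delta,\qquad\beta\|m\|_2^2\le51\delta,\qquad16\,\mathbb E_q[\omega]\le64\delta.$$
The lemma follows because $\mathcal F(q)=16\,\mathbb E_q[\omega]-\frac\beta2\|m\|_2^2$ and $\delta=\varepsilon/1000$. □

*Proof of Theorem 2.* Fix $c_2$ so that Lemmas 4 and 5 hold and $2H\sigma\le1$.

(a) By Lemma 5, it suffices to prove stability. For any $q'$,
$$J(q')-J(q)=\int W_q\,d(q'-q)+\iint g\,d(q'-q)\,d(q'-q).$$
Let $q$ be a local maximizer in $\mathcal P$. Moving each action $a$ to $a+t\nabla W_q(a)$ changes $J$ by $t\,\mathbb E_q\|\nabla W_q\|^2+o(t)$. Hence $\nabla W_q=0$ almost surely under $q$.

Next, add to each action an independent step of length $t$ in a uniformly random signed coordinate direction. The double integral is of order $t^4$, since $g$ is smooth. Thus $J$ changes by $t^2\,\mathbb E_q[\Delta W_q]/(2n)+o(t^2)$. Hence $\mathbb E_q[\Delta W_q]\le0$, and $q$ is stable.

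For a Dirac mixture $q=q_\theta$, differentiation gives
$$\nabla_{a^i}J=\frac1M\nabla W_q(a^i),\qquad\Delta_\theta J=\mathbb E_q[\Delta W_q]+\frac2{M^2}\sum_i(\nabla_a\cdot\nabla_{a'}g)(a^i,a^i).\tag{10}$$
With $c_2$ fixed, the derivatives of $f$ and $g$ up to order three are bounded by a power of $L/\varepsilon$ that depends only on $n$. Choose $c_3$ so that the last term of (10) has absolute value at most $1$ when $M\ge M_0$. The hypotheses then give $\nabla W_q=0$ at every atom and $\mathbb E_q[\Delta W_q]\le1\le H$.

(b) Let $X$ be the expression in parentheses in (4). Lemma 1 gives
$$X\ge\mathbb E_q[\Delta W_q]\ge-B_0\ge-\varepsilon H/2.$$
If $X\ge H$, then (4) holds because $\operatorname{gap}(q)\le1$. Otherwise,
$$\mathbb E_q[\Delta W_q]\le H,\qquad\mathbb E_q\|\nabla W_q\|^2\le\sigma^3(H+B_0)\le\sigma^2.$$
So $q$ is stable, and $\operatorname{gap}(q)\le\varepsilon/2\le\varepsilon+X/H$. □

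### A.3 Proof for Theorem 3

*Proof.* (a) Let $\theta^*$ maximize $R$, and set $t=4\sqrt{\varepsilon/L}<1/2$. Suppose that some $x$ is at distance greater than $t$ from all atoms of $q_{\theta^*}$. Define
$$Q(a)=2\varepsilon\big(1-\operatorname{dist}(a,x)^2/t^2\big)_+^3.$$
Its gradient and Hessian have norm at most $12\varepsilon/t^2\le L$, so $Q\in\mathcal Q_L$. It vanishes near every atom. Thus $\theta^*$ is a local maximizer with gap $2\varepsilon$, a contradiction.

The $M$ closed balls of radius $t$ around the atoms therefore cover $\mathcal A$. Each has volume at most $(2\pi et^2/n)^{n/2}$, and the bound follows from $32\pi e<300$.

(b) Let $N=\lceil\sqrt{nL/\varepsilon}\rceil$, and embed the two-dimensional torus by
$$\Psi(x,y)=(x,\ y,\ Ny,\ \dots,\ N^{n-2}y).$$
Given $a\in[0,1)^n$, take $x=[a]_1$ and $y=\sum_{j=2}^n\lfloor N[a]_j\rfloor N^{1-j}$. Every coordinate of $\Psi(x,y)$ is then within $1/N$ of the corresponding coordinate of $a$. Since $\nabla Q$ vanishes at a maximizer,
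$$\max(Q\circ\Psi)\ge\max Q-\frac{nL}{2N^2}\ge\max Q-\frac\varepsilon2.$$

The critic $Q\circ\Psi$ belongs to $\mathcal Q_{L'}$ in dimension two, where $L'=N^{2n}L$. Apply Theorem 2 in that dimension with parameters $L'$ and $\varepsilon/2$. Its exponents are now absolute, so $M_0\le(nL/\varepsilon)^{Cn}$. The resulting regularizer depends only on the first two coordinates of each action and has the form (1). □

## B Proof for Section 4

### B.1 Proof for Theorem 4

*Proof.* We show by induction that $Q_t(s,\cdot)/\alpha$ belongs to $\mathcal Q_L$ up to an additive constant. This is clear for $t=0$. If it holds at time $t$, Theorem 2(a) gives $\alpha|\mathcal F(\pi_t(\cdot|s))|\le\alpha\varepsilon\le1/2$. Thus $V_\alpha^{\pi_t}$ takes values in an interval of length $2/(1-\gamma)=\alpha$. Assumption 1 and $1/\alpha+\gamma\le1$ give the claim at time $t+1$.

The same bound on $\mathcal F$ gives $\|Q_{t+1}-Q^{\pi_t}\|_\infty\le\gamma\alpha\varepsilon/(1-\gamma)$. By Theorem 2(a), $\pi_{t+1}$ has gap at most $\alpha\varepsilon$ for $Q_{t+1}$ at every state. Its gap for $Q^{\pi_t}$ is therefore at most
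$$\alpha\varepsilon\,\frac{1+\gamma}{1-\gamma}\le\bar\varepsilon\triangleq\frac{4\varepsilon}{(1-\gamma)^2}.$$

We finish with the standard argument for approximate policy iteration. Let $\mathcal T^\pi$ and $\mathcal T^*$ be the unregularized Bellman operators. We have
$$\mathcal T^{\pi_{t+1}}V^{\pi_t}\ge\mathcal T^*V^{\pi_t}-\bar\varepsilon\ge V^{\pi_t}-\bar\varepsilon.$$
Iterating gives $V^{\pi_{t+1}}\ge V^{\pi_t}-\bar\varepsilon/(1-\gamma)$. Applying $\mathcal T^{\pi_{t+1}}$ once more gives $V^{\pi_{t+1}}\ge\mathcal T^*V^{\pi_t}-\bar\varepsilon/(1-\gamma)$. Hence
$$\|V^*-V^{\pi_{t+1}}\|_\infty\le\gamma\|V^*-V^{\pi_t}\|_\infty+\frac{\bar\varepsilon}{1-\gamma},$$
and the theorem follows. □

### B.2 Proof for Theorem 5

Let $\pi$ be the policy with atoms $\theta$, and write $\pi_s=\pi(\cdot|s)$. Define
$$\mathcal R(\theta)=\frac{(1-\gamma)^2}{S}\sum_sV^\pi(s),\qquad\mathcal J(\theta)=\mathcal R(\theta)+\sum_s\mathcal F(\pi_s),\qquad Q_s=(1-\gamma)\,d^\pi(s)\,Q^\pi(s,\cdot).$$
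Assumption 1 gives $Q_s\in\mathcal Q_L$, because $(1-\gamma)Q^\pi=(1-\gamma)r+\gamma P[(1-\gamma)V^\pi]$.

**Lemma 6.** *We have $\nabla_{a^{s,i}}\mathcal R=\frac1M\nabla Q_s(a^{s,i})$ and $\|\nabla^2\mathcal R\|_{\rm op}\le15L^2/(M(1-\gamma))$.*

*Proof.* Write $V=(I-\gamma P_\theta)^{-1}r_\theta$, and let primes denote derivatives in a direction $v$. Then
$$V'=(I-\gamma P_\theta)^{-1}(r_\theta'+\gamma P_\theta'V),\qquad V''=(I-\gamma P_\theta)^{-1}(r_\theta''+\gamma P_\theta''V+2\gamma P_\theta'V').$$
Averaging the first identity over states gives the gradient formula.

Put $w=\|v\|/\sqrt M$. In the supremum norm and its operator norm, Assumption 1 gives
$$\|r_\theta'\|\le Lw,\qquad\|P_\theta'\|\le2Lw,\qquad\|r_\theta''\|\le Lw^2,\qquad\|P_\theta''\|\le2Lw^2.$$
Thus $\|V'\|\le3Lw/(1-\gamma)^2$ and $\|V''\|\le15L^2w^2/(1-\gamma)^3$. □

*Proof of Theorem 5.* Condition on the current $\theta$, and let $v=\eta M\hat g+\sqrt{2\eta\sigma^3}\,\zeta$ be the update. For the critic $Q_s$ and the measure $\pi_s$, let $W_s$ be the first variation, $\operatorname{gap}_s$ the gap, and $X_s$ the expression in parentheses in (4).

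By Lemma 6, $\mathbb E[\hat g]=\nabla\mathcal J$. Equation (10) then gives
$$\mathbb E\langle\nabla\mathcal J,v\rangle=\eta\sum_s\mathbb E_{\pi_s}\|\nabla W_s\|^2,\qquad\Delta_\theta\mathcal F(\pi_s)\ge\mathbb E_{\pi_s}[\Delta W_s]-nL-1.$$
Moreover, $\mathbb E[vv^\top]=2\eta\sigma^3I+\eta^2M^2\,\mathbb E[\hat g\hat g^\top]$, where $I$ has dimension $nMS$.

Expand $\mathcal R$ to first order, bounding the remainder by Lemma 6. Expand the regularizers to second order, bounding the remainder by their third derivatives. For $\eta\le1$, we obtain
$$\mathbb E[\mathcal J(\theta+v)]-\mathcal J(\theta)\ge\eta\sigma^3\sum_s\Big(X_s-nL-1-\frac{15nL^2}{1-\gamma}\Big)-\Gamma\eta^{3/2}.$$
Here $\Gamma=(MSL/\varepsilon)^C$ with $C$ depending only on $n$, since $\hat g$ and the derivatives of $f,g$ up to order three obey bounds of this form. We enlarge $C$ so that $|\mathcal J|\le\Gamma$ as well.

Theorem 2(b) gives $X_s\ge H(\operatorname{gap}_s-\varepsilon)$. By the choice of $H$,
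$$nL+1+\frac{15nL^2}{1-\gamma}\le\frac{17nL^2}{\varepsilon}\le\frac{\varepsilon H}{2}.$$
Choose $c_4$ so that $\Gamma\sqrt\eta\le\sigma^3HS\varepsilon/2$. Then
$$\mathbb E[\mathcal J(\theta+v)]-\mathcal J(\theta)\ge\eta\sigma^3H\Big(\sum_s\operatorname{gap}_s-2S\varepsilon\Big).$$
Summing over $T\ge\eta^{-3/2}$ steps shows that the time average of $\mathbb E\sum_s\operatorname{gap}_s$ is at most
$$2S\varepsilon+\frac{2\Gamma}{\eta\sigma^3HT}\le3S\varepsilon.$$

Finally, $d^\pi(s)\ge(1-\gamma)/S$, so $\operatorname{gap}_s\ge\frac{(1-\gamma)^2}{S}(\mathcal T^*V^\pi-V^\pi)(s)$. Therefore
$$\|V^*-V^\pi\|_\infty\le\frac{\|\mathcal T^*V^\pi-V^\pi\|_\infty}{1-\gamma}\le\frac{S}{(1-\gamma)^3}\sum_s\operatorname{gap}_s,$$
and averaging over time completes the proof. □
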